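\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Klebanov's Characterization of the Geometric Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klebanov characterized the geometric distribution by the independence of two forms built from i.i.d.\ non-negative integer-valued random variables by thinning and a Bernoulli coefficient. We derive his theorem from one elementary identity, which shows that independence makes the reciprocal of the probability generating function affine. No moments are assumed, and the point mass at zero is counted as a degenerate case. The same computation proves the exponential analog and, after a necessary correction to one of the forms, the Poisson analog.

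\medskip
\noindent Key words: geometric distribution; Poisson distribution; independence; binomial thinning; random coefficients.
\end{abstract}

\section{Introduction}

Independence of two statistics often determines the law of the observations. The standard example is the Darmois--Skitovich theorem on linear forms and the Gaussian law (see \cite{KLR}). Forms with random coefficients lead to other laws, such as the hyperbolic secant \cite{K1} and the exponential \cite{KV}. In \cite{K}, Klebanov carried this idea over to integer-valued variables. His main theorem concerns the geometric distribution.

The only earlier proof of that theorem known to us is the original one. It first shows that the generating function $\cP$ does not vanish at zero. Logarithmic differentiation then gives a functional-differential equation linking two different arguments of $\cP$. From it the Taylor coefficients of $\cP$ are determined recursively by the first two, and one of these parameters is removed by normalization. The proof of the exponential analog in \cite{KV} uses the method of intensively monotone operators.

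Our proof needs no information at zero, no recursion and no count of parameters. We evaluate the mixed derivative of the logarithm of the joint generating function \emph{on the diagonal}. All arguments of $\cP$ coincide there, and independence gives $(1/\cP)''=0$ at once.

The tools are old. The joint generating functions below are those of \cite{K}. Differentiating an independence relation to obtain an ordinary differential equation is a classical device, used for instance by Lukacs \cite{L} for the gamma law. Reciprocals of Laplace transforms appear in related problems in \cite[Theorem 2.3]{KV} and \cite{V}. What this note adds is the identity (\ref{key}).

\section{Main results}

Fix $p\in(0,1)$ and write $\bar p=1-p$. Let $X$ and $Y$ have a common distribution on $\{0,1,2,\ldots\}$, with generating function $\cP(z)=\E z^X$. Let $\varepsilon$ be a Bernoulli variable with mean $p$, and let $\xi_1,\xi_2,\ldots$ be Bernoulli variables with mean $\bar p$. All these variables are mutually independent. The forms studied in \cite{K} are
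\begin{equation}\label{forms}
L_1=\sum_{j=1}^{X}\xi_j+\varepsilon Y,\qquad
L_2=\sum_{j=1}^{X}(1-\xi_j)+(1-\varepsilon)Y.
\end{equation}
We call $X$ \emph{geometric} if, for some $m\ge 0$,
\begin{equation}\label{geom}
\cP(z)=\frac{1}{1+m(1-z)}=\sum_{k=0}^{\infty}\frac{m^k}{(1+m)^{k+1}}\,z^k,\qquad 0<z<1.
\end{equation}
The value $m=0$ means that $X=0$ almost surely. The forms are then trivially independent, so this case has to be admitted. The values $m>0$ give the family $(a-1)/(a-z)$ of \cite{K}, with $a=1+1/m$.

\begin{thm}[{Klebanov \cite[Theorem 2.1]{K}}]\label{th1}
Independence of the forms (\ref{forms}) is equivalent to $X$ being geometric.
\end{thm}

\begin{proof}
As a power series with non-negative coefficients summing to one, $\cP$ is positive and smooth on $(0,1)$. For $u,v\in(0,1)$, conditioning on $X$ and $\varepsilon$ gives
\begin{equation}\label{joint}
F(u,v):=\E\bigl(u^{L_1}v^{L_2}\bigr)
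=\cP(\bar pu+pv)\,\bigl(p\cP(u)+\bar p\cP(v)\bigr).
\end{equation}

If $X$ is geometric, then $1/\cP$ is affine, so
\[
\frac{1}{\cP(\bar pu+pv)}=\frac{\bar p}{\cP(u)}+\frac{p}{\cP(v)}
=\frac{p\cP(u)+\bar p\cP(v)}{\cP(u)\cP(v)}.
\]
Thus $F(u,v)=\cP(u)\cP(v)$, and the forms are independent.

Conversely, if the forms are independent, then $\log F$ is a function of $u$ plus a function of $v$. Hence, by (\ref{joint}),
\[
0=\frac{\partial^2\log F}{\partial u\,\partial v}
=p\bar p\left[(\log\cP)''(\bar pu+pv)
-\frac{\cP'(u)\cP'(v)}{\bigl(p\cP(u)+\bar p\cP(v)\bigr)^2}\right].
\]
At $u=v=z$ this reads
\begin{equation}\label{key}
0=\frac{\partial^2\log F}{\partial u\,\partial v}(z,z)
=p\bar p\left[\frac{\cP''(z)}{\cP(z)}-2\,\frac{\cP'(z)^2}{\cP(z)^2}\right]
=-p\bar p\,\cP(z)\Bigl(\frac1{\cP}\Bigr)''(z).
\end{equation}
So $1/\cP$ is affine on $(0,1)$. It is at least $1$ and tends to $1$ as $z\uparrow1$, so it equals $1+m(1-z)$ for some $m\ge0$. This is (\ref{geom}).
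\end{proof}

\begin{rem}
The same lines prove \cite[Theorem 2.1]{KV}: if $X,Y$ are i.i.d.\ positive variables independent of $\varepsilon$, and $a,b>0$, then
\[
S_1=a(\bar pX+\varepsilon Y)\quad\text{and}\quad S_2=b\bigl(pX+(1-\varepsilon)Y\bigr)
\]
are independent exactly when $X$ is exponential. Indeed, $f(s)=\E e^{-sX}$ is positive and smooth on $(0,\infty)$, and $\E e^{-uS_1/a-vS_2/b}$ is the right-hand side of (\ref{joint}) with $f$ in place of $\cP$. Independence is therefore equivalent to $1/f$ being affine on $(0,\infty)$. Since $f(0+)=1$ and $f(s)<1$ for $s>0$, this means that $f(s)=1/(1+ms)$ with $m>0$.
\end{rem}

We turn to the Poisson law, for which both variables are thinned. Let $X$, $Y$ and $\xi_j$ be as in (\ref{forms}). Fix $q\in(0,1)$ and write $\bar q=1-q$. Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ Bernoulli variables with mean $\bar q$, independent of everything else. Put
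\begin{equation}\label{formsK}
K_1=\sum_{j=1}^{X}\xi_j+\sum_{j=1}^{Y}\eta_j,\qquad
K_2=\sum_{j=1}^{X}(1-\xi_j)+\sum_{j=1}^{Y}(1-\eta_j).
\end{equation}
These forms have the joint generating function used in \cite[(2.7)]{K}. The definition of $K_2$ printed there is different and needs this correction; see Remark \ref{corr}. So corrected, Theorem 2.2 of \cite{K} is the following statement, whose necessity part is not written out in that paper. For $p=q$ it reduces to the classical characterization of the Poisson law by binomial splitting \cite{M}, applied to $X+Y$.

\begin{thm}\label{th2}
Independence of the forms (\ref{formsK}) is equivalent to $X$ being Poisson with some mean $\lambda\ge0$.
\end{thm}

\begin{proof}
For $u,v\in(0,1)$, conditioning on $X$ and $Y$ gives
\[
G(u,v):=\E\bigl(u^{K_1}v^{K_2}\bigr)=\cP(\bar pu+pv)\,\cP(\bar qu+qv).
\]
If $\cP(z)=e^{\lambda(z-1)}$, then $G(u,v)=e^{\lambda(\bar p+\bar q)(u-1)}e^{\lambda(p+q)(v-1)}$, and the forms are independent. Conversely, independence gives
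\[
0=\frac{\partial^2\log G}{\partial u\,\partial v}(z,z)=(p\bar p+q\bar q)\,(\log\cP)''(z),\qquad 0<z<1.
\]
So $\log\cP$ is affine. It is non-positive and tends to $0$ as $z\uparrow1$, so it equals $\lambda(z-1)$ for some $\lambda\ge0$.
\end{proof}

\begin{rem}\label{corr}
In \cite[(2.6)]{K} the two Bernoulli sequences are interchanged in the second form, which becomes $K_2^*=\sum_{j=1}^{X}(1-\eta_j)+\sum_{j=1}^{Y}(1-\xi_j)$. The theorem fails for this form. If $X$ is Poisson with mean $\lambda>0$, then $\E\min(X,Y)<\lambda$, and conditioning on $(X,Y)$ gives
\[
\operatorname{Cov}(K_1,K_2^*)=\lambda(\bar pq+\bar qp)-(p\bar p+q\bar q)\,\E\min(X,Y)>\lambda(p-q)^2\ge0.
\]
\end{rem}

\section{Conclusions}

In each of the three characterizations, one mixed derivative on the diagonal shows that a certain function is affine: $1/\cP$ for the geometric law, $1/f$ for the exponential law and $\log\cP$ for the Poisson law. This derivative has a probabilistic meaning. The quantity $z^2\,\partial_u\partial_v\log F(z,z)$ is the covariance of $L_1$ and $L_2$ under the probability measure with density proportional to $z^{L_1+L_2}$. For $0<z<1$ this change of measure preserves independence of the forms and makes all their moments finite. This explains why a second-order computation is enough even though no moments of $X$ are assumed.

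\end{document}
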